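# Minimax Wideband Subspace Estimation Through a Low-Rank Lifting of the Projection Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an uncalibrated array of $M$ sensors can estimate the signal subspace of $K$ wideband sources. The data are $N$ snapshots in each of $R$ equally spaced frequency bins, with white Gaussian noise of known power. Suppose that the array response is a polynomial in frequency with $d\le R$ coefficients, and that every signal eigenvalue is at least $\lambda$ times the noise power. For $2K\le M$ and $\log R\le M\le N$, the minimax mean square error of the projection matrix, per bin and source, equals $\min\{1,Md(1+\lambda)/(RN\lambda^2)\}$ up to absolute constants. A semidefinite program attains this rate without knowing $d$. It needs no further assumption on the conditioning of the response or on the source spectra. For responses known only to have duration $\tau$, observed in a band of width $B$, the upper bound holds with $d$ replaced by $B\tau$ plus a logarithm of the source energy. In contrast, an equal-weight polynomial fit of the projection matrices, with $Q+1\le R/32$ coefficients, has worst-case error at least of order $1/(Q+1)$, even without noise and with $d=2$.

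## I. Introduction

Subspace methods in array processing begin by estimating the span of the array response. For wideband sources this span depends on frequency. The usual practice is to divide the band into bins and compute one eigendecomposition per bin, so that each estimate uses a small part of the data. Coherent methods [2] pool the bins, but they need a model of the array.

Selva [1] pointed out that the bins can be pooled without such a model. The impulse responses of any array have finite duration, and this restricts the variation of the signal projection matrix $P(f)$. He fitted a polynomial to the sample projection matrices and observed large gains in simulations. His analysis is asymptotic in $N$ and assumes that the polynomial mismatch is negligible. Two questions remain: what is the largest gain that pooling can guarantee, and can a tractable estimator deliver it for every array?

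In this paper we answer both questions up to absolute constants, for polynomial responses and for $2K\le M$, $\log R\le M\le N$. With $d$ coefficients, the mean square error falls by the factor $R/d$, and the signal-to-noise ratio (SNR) threshold falls by the factor $\sqrt{R/d}$. A convex program achieves these gains, and no estimator improves on them. For responses of finite duration, the bounds differ only by a logarithm added to the time-bandwidth product (Theorem 2).

The minimax rate for a single bin is known [3], [4]. Across bins, dynamic principal component analysis [5] smooths the spectral density matrix, and so relies on smooth source spectra. Blind subspace identification [6], [7] and Space-Time MUSIC [8] use the finite duration of the responses, and are the closest earlier methods. Their guarantees are consistency and first-order error formulas. These depend on the smallest signal eigenvalue of a space-time covariance matrix, which can be arbitrarily small. Finite-sample bounds appear in [9] for one source whose channels lie in known generic subspaces. Ostrovskii [10] obtains tractable bounds free of conditioning, optimal up to logarithms, for the different problem of denoising a scalar linear recurrence. We know of no earlier estimator of the wideband subspace with a minimax guarantee.

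Several of our tools are standard: reduction of polynomial bases [11], the low rank of Loewner matrices [12], the convex relaxation of projection matrices [14], and the analysis of nuclear norm penalties [15]. A Loewner nuclear norm is used for system identification in [13]. The new ingredient is the lifting in Lemma 2. Its weights are suggested by the relation between weighted Hankel operators and Besov spaces [16].

### A. Notation and main symbols

- $A^H$ and $A^\dagger$ are the conjugate transpose and pseudo-inverse, $j=\sqrt{-1}$, and $\mathcal E$ is expectation.
- $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The $k$th largest singular value is $\sigma_k(\cdot)$.
- For matrix sequences indexed by the bins, $\langle x,y\rangle\equiv\sum_r\operatorname{tr}(x_r^Hy_r)$ and $\|x\|^2\equiv\langle x,x\rangle$.
- Projection matrices are orthogonal, and logarithms are natural.
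- $c$ and $C$ are positive absolute constants that may change from line to line.
- $P$ is the sequence of true projection matrices, $\Pi$ is a comparison sequence, and $\widehat P$ is the estimate.

## II. Structure of the signal subspace for an arbitrary array, outline of the method, and organization

A smooth response can have a rapidly varying span. The span of $[f-f_c,\ w]^T$ turns through a right angle between $f_c-w$ and $f_c+w$, and $w$ may be arbitrarily small. Such turns can occur when the response nearly loses rank, for instance near a spectral null common to all sensors. Therefore the derivatives of $P(f)$ have no bound valid for all responses. Its divided differences, however, always form a matrix of low rank.

**Lemma 1.** *Let $T(t)$ be an $M\times K$ polynomial matrix, $K<M$, whose column degrees add up to at most $\nu$. There are rank-$K$ projection matrices $\Pi_0,\dots,\Pi_{R-1}$ with $\Pi_rT(r)=T(r)$ and $\operatorname{rank}\sum_r\Pi_r\le\nu+K$, such that for any disjoint index sets $U,V$,*

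$$\operatorname{rank}\Big[\frac{\Pi_u-\Pi_v}{u-v}\Big]_{u\in U,\,v\in V}\le2\nu. \tag{1}$$

*Proof.* We first make $T$ have full column rank at $0,\dots,R-1$. Delete any zero columns. If $T(r)z=0$ with $z\ne0$, take a column of largest degree among those with $z_k\neq0$. Replace it by $T(t)z/(t-r)$, or delete it if this polynomial is zero. The old column is a polynomial combination of the new columns, so no span shrinks. Each step lowers the degree sum or the number of columns, so the process ends. Then restore $K$ columns by appending generic constant ones.

Set $\Pi_r\equiv T(r)T(r)^\dagger$. All the ranges lie in the span of the at most $\nu+K$ coefficient vectors of $T$, which gives the first rank bound. Next,

$$\frac{(I-\Pi_u)\Pi_v}{v-u}=(I-\Pi_u)\,\frac{T(v)-T(u)}{v-u}\,T(v)^\dagger .$$

If column $k$ of $T$ has degree $d_k$, then column $k$ of the middle factor is a combination of $1,v,\dots,v^{d_k-1}$ with coefficients depending on $u$. These blocks therefore form a matrix of rank at most $\nu$. By conjugate transposition, so do the blocks $\Pi_u(I-\Pi_v)/(u-v)$. Now (1) follows from $\Pi_u-\Pi_v=\Pi_u(I-\Pi_v)-(I-\Pi_u)\Pi_v$. ∎

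The method has three steps. We compress the eigenvalues of each sample covariance matrix, so that strong sources do not mask weak ones. We then fit relaxed projection matrices under a nuclear norm penalty built from (1). Finally, we round to exact projection matrices.

Sec. III gives the model, and Sec. IV gives the estimator and its error bound. We prove the bound in Sec. V, show its optimality in Sec. VI, and compare with the polynomial fit in Sec. VII. The longer derivations are in the appendices.

## III. Signal model

We take the binned model of [1] as exact. The band has width $B$, and the bin frequencies are $f_r\equiv f_A+(r+\frac12)B/R$ for $r=0,\dots,R-1$. Thus a polynomial in $f$ is a polynomial in $r$ of the same degree. We assume that $R\ge4$ is a power of two. Any other $R\geq 4$ can be covered by two overlapping groups of bins, which changes only the constants.

With the noise power normalized to one, the snapshots in bin $r$ form the $M\times N$ matrix

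$$X_r=Y_r+Z_r,\qquad Y_r\equiv A(f_r)S_r. \tag{2}$$

The $M\times K$ response $A(f)$ and the $K\times N$ source matrices $S_r$ are unknown, with $K<M$ and $K\le N$. All the entries of the $Z_r$ are independent standard circular complex Gaussian variables. The $S_r$ are deterministic and need not be related from one bin to the next. Random sources independent of the noise are covered by conditioning.

Let $P_r$ be a rank-$K$ projection matrix with $P_rA(f_r)=A(f_r)$. It is unique when $A(f_r)$ has full rank. The error per bin and source is

$$\operatorname{err}(\widehat P)\equiv\frac1{KR}\sum_r\|\widehat P_r-P_r\|_F^2 .$$

The signal eigenvalues are the numbers $\sigma_k(Y_r)^2/N$ with $k\le K$. For $\lambda>0$, let $n_\lambda$ be the number of pairs $(r,k)$ whose signal eigenvalue is below $\lambda$.

## IV. Estimation of the projection matrices

### A. The lifting

A dyadic interval is a set $J=\{m2^i,\dots,(m+1)2^i-1\}$ of bin indices. For $|J|\ge2$, let $h_J$ equal $|J|^{-1/2}$ on the left half of $J$, $-|J|^{-1/2}$ on the right half, and zero elsewhere. With $h_0\equiv R^{-1/2}$, these vectors form the orthonormal Haar basis. The Haar coefficients of a sequence $x$ of $M\times M$ matrices are $x[h]\equiv\sum_rh(r)x_r$.

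From now on, $u$ is an even index and $v$ is an odd one. For $|J|\ge4$, define

- $\phi_J(u)\equiv|J|^{1/4}h_J(u)$;
- $\psi_J(v)\equiv4|J|^{-1/4}$ if $v$ is in the left half of $J$, and zero otherwise;
- $p_J(t)\equiv(t-\min J)/|J|$.

Put $y_r\equiv x_r+x_{r+1}$ and define two block matrices,

$$[\mathcal L_1(x)]_{u,v}\equiv\frac{x_u-x_v}{\sqrt2\,(v-u)},$$

$$[\mathcal L_2(x)]_{J,J'}\equiv\sum_{u,v}\phi_J(u)\psi_{J'}(v)\big(p_J(u)-p_{J'}(v)\big)\frac{y_u-y_v}{u-v}. \tag{3}$$

Only $y_0,\dots,y_{R-2}$ occur in (3). The *lifting* of $x$ is the $RM\times RM$ matrix

$$\mathcal L(x)\equiv\operatorname{diag}\big(x[h_0],\ \mathcal L_1(x),\ \mathcal L_2(x)\big).$$

**Lemma 2.** *The linear map $\mathcal L$ has the following properties.*

*(a) The $R$ diagonal blocks of $\mathcal L(x)$ are the Haar coefficients of $x$. Hence $\sum_h\|x[h]\|_*\le\|\mathcal L(x)\|_*$.*

*(b) For the sequence $\Pi$ of Lemma 1, $\operatorname{rank}\mathcal L(\Pi)\le11\nu+K$.*

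*(c) $\|\mathcal L(x)\|_F\le C\|x\|$ for every $x$.*

*Proof.* (a) The diagonal blocks of $\mathcal L_1$ have $v=u+1$ and are the coefficients with $|J|=2$. For $|J|\ge4$ we have $p_J(u)-p_J(v)=(u-v)/|J|$, $\sum_u\phi_J(u)=0$ and $\sum_v\psi_J(v)=|J|^{3/4}$. Therefore

$$[\mathcal L_2(x)]_{J,J}=\sum_uh_J(u)y_u=x[h_J].$$

The inequality follows because deleting the off-diagonal blocks cannot increase the nuclear norm.

(b) The first two parts of $\mathcal L(\Pi)$ have ranks at most $\nu+K$ and $2\nu$. The matrix $[(y_u-y_v)/(u-v)]$ is a sum of two matrices of the form (1), so its rank is at most $4\nu$. By (3), $\mathcal L_2(\Pi)$ is a difference of two products that contain this matrix as a factor. Its rank is thus at most $8\nu$.

Part (c) is proved in App. A. ∎

The constant in (c) does not depend on the number of dyadic scales. This is what lets the upper and lower bounds in Sec. VI match.

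### B. The estimator and its error

Choose a design SNR $\lambda>0$, and set

$$\alpha\equiv512N+M+N\lambda,\qquad \mu\equiv8\sqrt{(M+\log R)/\alpha},$$

$$G(X)\equiv XX^H(XX^H+\alpha I)^{-1}.$$

Let $\widehat\Phi$ solve

$$\max_\Phi\ \sum_r\operatorname{tr}\big(G(X_r)\Phi_r\big)-\mu\|\mathcal L(\Phi)\|_*\quad\text{subject to}\quad0\preceq\Phi_r\preceq I,\ \ \operatorname{tr}\Phi_r=K. \tag{4}$$

The estimate $\widehat P_r$ is the projection onto $K$ leading eigenvectors of $\widehat\Phi_r$.

Problem (4) is a semidefinite program of size polynomial in $RM$, so it can be solved to any prescribed accuracy in polynomial time. It uses $K$, $\lambda$ and the noise power. It does not use the geometry of the array, its aperture, or a polynomial order.

**Theorem 1.** *In model (2), let $T(f)$ be any $M\times K$ polynomial matrix whose column degrees add up to at most $\nu$, and let*

$$\beta\equiv\sum_r\|(A(f_r)-T(f_r))S_r\|_F^2 .$$

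*Then*

$$\mathcal E\|\widehat P-P\|^2\le C\,\frac{N\lambda+N+M}{(N\lambda)^2}\Big[(\nu+K)(M+\log R)+\beta\Big]+Cn_\lambda. \tag{5}$$

The bound holds for all $T$ at once, so the estimator balances degree against mismatch by itself. For a polynomial response, taking $T=A$ removes all dependence on the strong eigenvalues. An eigenvalue that falls below $\lambda$, through a spectral hole or a loss of rank, adds only a constant to the total over all bins.

## V. Assessment of the compressed covariance matrices and of the estimation error

We need three properties of $G$, which are derived in App. B.

**Lemma 3.** *(a) $\|G(X)-G(X')\|_F\le\sqrt{2/\alpha}\,\|X-X'\|_F$.*

*(b) Let $Y$ have rank at most $K$, with singular values $s_1,\dots,s_K\geq0$ and corresponding orthonormal left singular vectors $q_1,\dots,q_K$. Then, for some scalar $g_0$,*

$$\mathcal E\,G(Y+Z_r)=g_0I+\sum_{k=1}^Kg_kq_kq_k^H,\qquad g_k\ge\frac{s_k^2}{2(s_k^2+\alpha+M)}.$$

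*(c) For any deterministic $Y'_r$, let $W_r\equiv G(Y_r'+Z_r)-\mathcal E\,G(Y'_r+Z_r)$ and $\omega\equiv\max_h\|W[h]\|_2$. Then $RM\,\mathcal E(\omega-\mu)_+^2\le1/\alpha$.*

Part (b) shows that the mean of $G$ has the correct leading subspace at every positive SNR, even when a single bin is too noisy to reveal it.

*Proof of Theorem 1.* Take $\Pi$ from Lemma 1, applied to $T$ as a polynomial in $r$. Then

$$\sum_r\|(I-\Pi_r)Y_r\|_F^2\le\beta. \tag{6}$$

Define $\Delta\equiv\widehat\Phi-\Pi$, $G_r\equiv G(X_r)$, $G_r'\equiv G(\Pi_rY_r+Z_r)$ and $W\equiv G'-\mathcal EG'$. Since $\Pi$ is feasible in (4),

$$-\langle\mathcal EG',\Delta\rangle\le\langle G-G',\Delta\rangle+\langle W,\Delta\rangle+\mu\big(\|\mathcal L(\Pi)\|_*-\|\mathcal L(\widehat\Phi)\|_*\big). \tag{7}$$

*Left-hand side of (7).* Let $n'$ count the pairs $(r,k)$, $k\le K$, with $\sigma_k(\Pi_rY_r)^2<N\lambda/4$. Mirsky's inequality, $\sum_k(\sigma_k(Y)-\sigma_k(Y'))^2\le\|Y-Y'\|_F^2$, and (6) give

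$$n'\le n_\lambda+4\beta/(N\lambda).$$

Apply Lemma 3(b) to $\Pi_rY_r$, with singular vectors $q_{r,k}$ spanning the range of $\Pi_r$. All the $g_{r,k}$ are nonnegative, and all but at most $n'$ of them are at least $g\equiv N\lambda/(18\alpha)$. The numbers $e_{r,k}\equiv1-q_{r,k}^H\widehat\Phi_rq_{r,k}$ lie in $[0,1]$. Since $\operatorname{tr}\widehat\Phi_r^2\le K$, they satisfy $\|\Delta_r\|_F^2\le2\sum_ke_{r,k}$. Using $\operatorname{tr}\Delta_r=0$, we obtain

$$-\langle\mathcal EG',\Delta\rangle=\sum_{r,k}g_{r,k}e_{r,k}\ge g\big(\tfrac12\|\Delta\|^2-n'\big). \tag{8}$$

*Right-hand side of (7).* By Lemma 3(a) and (6), the first term is at most $\sqrt{2\beta/\alpha}\,\|\Delta\|$. By Parseval's identity and Lemma 2(a),

$$\langle W,\Delta\rangle\le\omega\sum_h\|\Delta[h]\|_*\le\mu\|\mathcal L(\Delta)\|_*+(\omega-\mu)_+\sqrt{RM}\,\|\Delta\|.$$

For any matrices $L$ and $D$ of the same size,

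$$\|D\|_*+\|L\|_*-\|L+D\|_*\le2\sqrt{2\operatorname{rank}L}\,\|D\|_F. \tag{9}$$

To see this, let $D_2$ be the compression of $D$ to the orthogonal complements of the column and row spaces of $L$, and let $D_1\equiv D-D_2$. Then $\|L+D_2\|_*=\|L\|_*+\|D_2\|_*$, so the left side of (9) is at most $2\|D_1\|_*$. Moreover, $\operatorname{rank}D_1\le2\operatorname{rank}L$ and $\|D_1\|_F\le\|D\|_F$.

Apply (9) with $L=\mathcal L(\Pi)$ and $D=\mathcal L(\Delta)$, and use Lemma 2(b) and (c). The right-hand side of (7) is then at most $\kappa\|\Delta\|$, where

$$\kappa\equiv C\mu\sqrt{\nu+K}+\sqrt{RM}\,(\omega-\mu)_++\sqrt{2\beta/\alpha}.$$

*Combination.* With (8), this gives $\|\Delta\|^2\le4\kappa^2/g^2+4n'$. By Lemma 3(c),

$$\mathcal E\kappa^2\le\frac C\alpha\big[(\nu+K)(M+\log R)+\beta\big].$$

Since $\alpha\ge N\lambda$, it follows that $\mathcal E\|\Delta\|^2$ obeys the bound in (5).

The matrix $\widehat P_r$ is a rank-$K$ projection matrix closest to $\widehat\Phi_r$, so $\|\widehat P-\Pi\|\le2\|\Delta\|$. Finally, expanding $P_r$ in left singular vectors of $Y_r$ and using (6),

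$$\|P-\Pi\|^2=2\sum_r\|(I-\Pi_r)P_r\|_F^2\le2n_\lambda+2\beta/(N\lambda).$$

The triangle inequality completes the proof. ∎

If (4) is solved only to within $\xi$ of its optimal value, the same argument adds $C\xi/g$ to (5).

## VI. Application to the minimax error and the SNR threshold

We consider two classes of pairs $(A,S)$. In both, every signal eigenvalue is at least $\lambda$.

- In $\mathcal P(d)$, the entries of $A(f)$ are polynomials of degree less than $d$.
- In $\mathcal B(\tau,\rho)$, the entries of $A(f)$ are bounded by one for all real $f$ and are Fourier transforms of impulse responses supported in $[-\tau/2,\tau/2]$. This is the array model of [1]. The sources satisfy $\sum_r\|S_r\|_F^2\le\rho$.

For a class $\mathcal C$, let $\mathcal M(\mathcal C)\equiv\inf\sup_{\mathcal C}\mathcal E\operatorname{err}$, where the infimum is over all estimators. Define

$$\varepsilon(d)\equiv\min\Big\{1,\ \frac{Md}{RN}\cdot\frac{1+\lambda}{\lambda^2}\Big\}.$$

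**Theorem 2.** *Let $2K\le M$, $\log R\le M\le N$ and $\lambda>0$.*

*(a) For every integer $1\le d\le R$,*

$$c\,\varepsilon(d)\le\mathcal M(\mathcal P(d))\le C\,\varepsilon(d).$$

*(b) For every $\tau$ and $\rho$,*

$$\mathcal M(\mathcal B(\tau,\rho))\le C\,\varepsilon\big(B\tau+\log(e+\rho)\big).$$

*If $1+B\tau\le R$ and $\rho\ge C(1+B\tau)KRN\lambda$, then also*

$$\mathcal M(\mathcal B(\tau,\rho))\ge c\,\varepsilon(1+B\tau).$$

*The estimator of Sec. IV attains both upper bounds.*

*Proof.* The lower bounds are derived in App. C. For the upper bounds, note that $n_\lambda=0$ and that $\operatorname{err}(\widehat P)\le2$ always. In (a), apply Theorem 1 with $T=A$, so that $\beta=0$ and $\nu+K\le Kd$.

In (b), Bernstein's inequality [18] bounds the $d$th derivative of each entry of $A$ by $(\pi\tau)^d$. Take $d\equiv\lceil9B\tau+\log(e+\rho)\rceil$, and let $T$ be the Taylor polynomial of degree $d-1$ at the center of the band. In the band, each entry of $A-T$ has modulus at most

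$$\frac{(\pi B\tau/2)^d}{d!}\le\Big(\frac{e\pi B\tau}{2d}\Big)^d\le2^{-d}.$$

Hence $\beta\le MK4^{-d}\rho\le MK$, and Theorem 1 gives the claim. ∎

For $d=R$ the bins are unrelated, and (a) is the single-bin rate. Pooling therefore has the same effect as multiplying the number of snapshots by $R/d$. The smallest SNR that guarantees a fixed small error is of order

$$\lambda\asymp\sqrt{\frac{Md}{RN}},$$

compared with $\sqrt{M/N}$ for a single bin.

The two bounds in (b) match when $\log(e+\rho)$ is at most a constant times $B\tau$. For critically sampled bins and observation time $T_o$, we have $RN=BT_o$. The threshold is then of order $\sqrt{M\tau/T_o}$, which does not involve the number of bins or sources.

## VII. Comparison with the polynomial fit

Let $H$ be the projection matrix onto a $(Q+1)$-dimensional subspace of $\mathbb R^R$ that contains the constants. From per-bin estimates $\widehat P_{0,r}$, form $\widehat P_{1,r}\equiv\sum_sH_{r,s}\widehat P_{0,s}$, and let $\widehat P_{2,r}$ be a closest rank-$K$ projection matrix. When the subspace consists of the polynomials of order $Q$, this is the method of [1] with the equal weights used in its simulations.

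**Proposition 1.** *Let $2K\le M$ and $Q+1\le R/32$. There is a response of degree one, with full rank at every real frequency, such that even the exact input $\widehat P_0=P$ gives*

$$\operatorname{err}(\widehat P_i)\ge\frac{c}{Q+1},\qquad i=1,2.$$

*Proof.* Set $w\equiv R/(2560(Q+1))$. For a bin index $s$, take

$$A(f_r)=[(r-s)I_K,\ wI_K,\ 0]^T,\qquad e_s(r)\equiv\frac{w}{r-s+jw}.$$

Let $P_\infty$ be the constant sequence $\operatorname{diag}(I_K,0)$. The four leading blocks of $P_r-P_\infty$ are $\pm\operatorname{Im}e_s(r)I_K$ on the diagonal and $\operatorname{Re}e_s(r)I_K$ off it. The remaining blocks vanish. Thus

$$\|P-P_\infty\|=\sqrt{2K}\,\|e_s\|,\qquad\|\widehat P_1-P_\infty\|=\sqrt{2K}\,\|He_s\|.$$

Also, $\|\widehat P_2-P_\infty\|\le2\|\widehat P_1-P_\infty\|$. The bins with $|r-s|\le w$ give $\|e_s\|^2\ge\max\{1,w/2\}$.

Since $e_s(r)=-jw\int_0^\infty e^{-w\xi}e^{j(r-s)\xi}d\xi$, the Toeplitz matrix with columns $e_s$ has a symbol bounded by $2\pi w/(1-e^{-2\pi w})\le1+2\pi w$. Hence $\sum_s\|He_s\|^2\le(Q+1)(1+2\pi w)^2$. Some $s$ therefore satisfies

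$$\|He_s\|^2\le(2+80w^2)\frac{Q+1}R\le\frac1{16}+\frac w{32}\le\frac{\|e_s\|^2}8.$$

For this $s$, the triangle inequality gives $\|\widehat P_i-P\|\ge(1-2^{-1/2})\sqrt{Kw}$ for $i=1,2$. ∎

Replacing $r-s$ by $\sin(a(r-s))/a$ with small $a$, and rescaling, gives by continuity an example with arbitrarily short impulse responses.

For independent, identically distributed inputs, the linear fit multiplies the average variance by $(Q+1)/R$. So a fixed order either leaves an error floor or reduces the variance by less than a factor of 32. On the response of Proposition 1, and under the assumptions of Theorem 2, the estimator (4) has no floor and gains a factor of order $R$.

## VIII. Conclusions

We have determined the minimax error of wideband subspace estimation for polynomial responses when $2K\le M$ and $\log R\le M\le N$, and we have attained it with a convex program. The result extends to responses of finite duration, up to a logarithm added to $B\tau$. The property that makes pooling possible for every response is the low rank of the divided differences of $P(f)$.

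Theorem 1 also holds for $N<M$ and for $M<\log R$, but we do not claim optimality there. The constants have not been optimized. The lower bounds concern uncalibrated arrays and do not restrict methods that know the array manifold.

## Appendix A. Derivation of the bound on the norm of the lifting

The map $\mathcal L$ acts separately on each matrix entry, so we may take $x$ to be scalar. Clearly $|x[h_0]|\le\|x\|$, and

$$\|\mathcal L_1(x)\|_F^2\le\sum_{u,v}\frac{|x_u|^2+|x_v|^2}{(u-v)^2}\le C\|x\|^2 .$$

It remains to bound $\mathcal L_2$.

*A Bessel inequality.* Let $(g_J)$ be one of the four families $\phi_J$, $\phi_Jp_J$, $\psi_J$, $\psi_Jp_J$, extended by zero to all other integers. Each $g_J$ is supported in $J$, and

$$\max_r|g_J(r)|+\sum_r|g_J(r+2)-g_J(r)|\le C|J|^{-1/4}. \tag{10}$$

Write $\tilde g(\eta)\equiv\sum_rg(r)e^{jr\eta}$. We claim that, for all coefficients $z_J$,

$$\int_{-\pi}^\pi\Big|\sum_Jz_J\tilde g_J(\eta)\Big|^2|\sin\eta|^{1/2}d\eta\le C\sum_J|z_J|^2. \tag{11}$$

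Put $F_i\equiv\sum_{|J|=2^i}z_Jg_J$ and $a_i^2\equiv\sum_{|J|=2^i}|z_J|^2$. For $l\ge0$, let $D_lF(r)\equiv F(r+2^{l+1})-F(r)$.

Suppose first that $l<i$ and $|J|=2^i$. By (10), $D_lg_J$ has supremum at most $C2^{-i/4}$ and absolute sum at most $C2^{l-i/4}$. Each integer lies in the support of at most two of these functions. Hence $\|D_lF_i\|^2\le C2^{l-i/2}a_i^2$. If $l\ge i$, we use instead $\|D_lF_i\|^2\le4\|F_i\|^2\le C2^{i/2}a_i^2$. In both cases,

$$2^{-l/4}\|D_lF_i\|\le C2^{-|i-l|/4}a_i.$$

Next,

$$|\sin\eta|^{1/2}\le C\sum_{l\ge0}2^{-l/2}\sin^2(2^l\eta).$$

Indeed, both sides are even and $\pi$-periodic, and for $0<\eta\le\pi/2$ the term with $2^l\eta\in(\pi/4,\pi/2]$ suffices. By Parseval's identity and Young's convolution inequality, the left side of (11) is at most

$$C\sum_l2^{-l/2}\Big\|\sum_iD_lF_i\Big\|^2\le C\sum_l\Big(\sum_i2^{-|i-l|/4}a_i\Big)^2\le C\sum_ia_i^2 .$$

This proves (11). Equivalently, the functions $|\sin\eta|^{1/4}\tilde g_J(\eta)$ form a Bessel sequence in $L^2(-\pi,\pi)$ with an absolute bound.

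*The divided differences.* Extend $x$ by zero, and write $x_r=\frac1{2\pi}\int_{-\pi}^\pi\hat x(\xi)e^{jr\xi}d\xi$. Then $\hat y(\xi)=(1+e^{j\xi})\hat x(\xi)$. The identity

$$\frac{e^{ju\xi}-e^{jv\xi}}{u-v}=j\int_0^\xi e^{ju\eta}e^{jv(\xi-\eta)}d\eta$$

gives

$$\frac{y_u-y_v}{u-v}=\iint k(\eta,\zeta)e^{ju\eta}e^{jv\zeta}\,d\eta\,d\zeta,$$

where $|k|=|\hat y(\eta+\zeta)|/(2\pi)$ on $\{\eta\zeta>0,\ |\eta+\zeta|<\pi\}$ and $k=0$ elsewhere.

By (3), each entry of $\mathcal L_2(x)$ is a difference of two integrals of the form $\iint k(\eta,\zeta)\tilde g_J(\eta)\tilde g'_{J'}(\zeta)\,d\eta\,d\zeta$, with $g$ and $g'$ among the four families. A tensor product of Bessel sequences is a Bessel sequence. Therefore

$$\|\mathcal L_2(x)\|_F^2\le C\int_{-\pi}^\pi|\hat y(\xi)|^2\int_0^{|\xi|}\frac{d\eta}{\sqrt{\sin\eta\,\sin(|\xi|-\eta)}}\,d\xi .$$

For $0<\eta<\xi<\pi$, concavity gives $\sin\eta\ge\eta\sin\xi/\xi$. The inner integral is thus at most $\pi\xi/\sin\xi$. Finally,

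$$|1+e^{j\xi}|^2\,\frac{\xi}{\sin\xi}=2\xi\cot(\xi/2)\le4,$$

so $\|\mathcal L_2(x)\|_F^2\le C\|x\|^2$. ∎

## Appendix B. Mean and fluctuations of the compressed covariance matrix

*Part (a).* For any matrix $\Xi$, the matrix $(I+\Xi\Xi^H)^{-1}$ is the upper left block of

$$\Big(I+j\begin{bmatrix}0&\Xi\\ \Xi^H&0\end{bmatrix}\Big)^{-1}. \tag{12}$$

This resolvent has spectral norm at most one. Since $G(X)=I-(I+XX^H/\alpha)^{-1}$, the resolvent identity gives (a). Differentiating (12) also shows that its $n$th real derivative, in directions $E_1,\dots,E_n$, has spectral norm at most $n!\prod_i\|E_i\|_2$.

*Part (b).* By unitary invariance, take $Y$ rectangular diagonal, and let $X\equiv Y+Z_r$. We use a sign symmetry, as in [17]. Changing the sign of row $k$, and also of column $k$ if $k\le K$, preserves the law of $X$. Hence $\mathcal EG(X)$ is diagonal. Its last $M-K$ diagonal entries are equal, so $g_k=\mathcal E\{G_{k,k}-G_{M,M}\}$.

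Let $X_1$ consist of rows $k$ and $M$ of $X$, and let $X_0$ consist of the other rows. Put

$$V\equiv(\alpha I+X_0^HX_0)^{-1},\qquad\Xi\equiv X_1V^{1/2}.$$

By the Schur complement formula, the corresponding $2\times2$ block of $I-G(X)$ is $(I+\Xi\Xi^H)^{-1}$. Thus $G_{k,k}-G_{M,M}=F(\Xi)$, where $F$ is the second diagonal entry of this block minus the first.

Condition on $X_0$. Then $\Xi=t_0E+\Theta$, where $t_0^2=s_k^2V_{k,k}$, and $E$ has a first row of unit norm and a zero second row. The two rows of $\Theta$ are independent, identically distributed, centered Gaussian vectors, with

$$\mathcal E\|\Theta\|_F^2=2\operatorname{tr}V\le2N/\alpha\le\delta^2,\qquad\delta\equiv1/16.$$

We have $F(tE)=t^2/(1+t^2)$. Consider $e(t)\equiv\mathcal EF(tE+\Theta)-F(tE)$. It is even, because $F$ is even and $\Theta$ is symmetric. It vanishes at zero, because exchanging the rows changes the sign of $F$. The bounds on the first and third derivatives of (12) give $|e|\le2\delta$ and $|e''|\le12\delta$. Consequently,

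$$|e(t)|\le\min\{2\delta,6\delta t^2\}\le\frac{8\delta t^2}{1+t^2}=\frac{t^2}{2(1+t^2)}.$$

Let $\chi$ be the squared norm of column $k$ of $X_0$. This column contains only noise, so $\mathcal E\chi\le M$. Also, $V_{k,k}\ge1/[V^{-1}]_{k,k}=1/(\alpha+\chi)$. Jensen's inequality now gives

$$g_k\ge\frac12\,\mathcal E\frac{s_k^2}{s_k^2+\alpha+\chi}\ge\frac{s_k^2}{2(s_k^2+\alpha+M)}.$$

*Part (c).* Write the real and imaginary parts of the noise as standard normal variables divided by $\sqrt2$. For a unit vector $z$, part (a) and $\|h\|=1$ show that $z^HW[h]z$ is a centered, $\alpha^{-1/2}$-Lipschitz function of these variables. By Gaussian concentration [19, Th. 5.6], its modulus exceeds $t$ with probability at most $2e^{-\alpha t^2/2}$.

The unit sphere of $\mathbb C^M$ has a $1/4$-net of at most $81^M$ points, and $\|W[h]\|_2$ is at most twice the maximum of $|z^HW[h]z|$ over that net. Therefore $\Pr(\omega>t)\le2R\,81^Me^{-\alpha t^2/8}$, and

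$$\mathcal E(\omega-\mu)_+^2\le\int_{\mu^2}^\infty\Pr(\omega^2>s)\,ds\le\frac{16e^{-3M}}{\alpha R^7}\le\frac1{\alpha RM}.\qquad∎$$

## Appendix C. Derivation of the lower bounds

We use Assouad's method [21, Ch. 2]. Suppose that $n$ functions $b_i$ on the bins satisfy, for all $i$, $r$ and coefficients $z_i$,

$$\sum_r|b_i(r)|^2\le CR,\qquad\sum_i|b_i(r)|^2\le Cn,\qquad\sum_r\Big|\sum_iz_ib_i(r)\Big|^2\ge cR\sum_i|z_i|^2. \tag{13}$$

We construct a prior with Bayes error at least $c\,\varepsilon(n)$, and then choose the $b_i$ for each class.

*The responses.* Let the $\Omega_i$ be $(M-K)\times K$ matrices of independent uniform signs. For a small absolute constant $c_1$, put

$$\eta\equiv c_1\varepsilon(n),\qquad\delta^2\equiv\frac{\eta}{nM},\qquad F_r\equiv\delta\sum_ib_i(r)\Omega_i .$$

Let $A(f_r)$ be a nonzero scalar multiple of $\begin{bmatrix}I_K\\F_r\end{bmatrix}$.

*The sources.* Let the $\Gamma_r$ be independent $K\times N$ standard complex Gaussian matrices. There are absolute constants $c_0\le1$ and $C_0$ such that

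$$c_0N\le\sigma_K(\Gamma_r)^2\le\sigma_1(\Gamma_r)^2\le C_0N \tag{14}$$

fails with probability at most $2e^{-3N}$. The upper bound is standard [20, Th. 4.4.5]. For the lower bound, take an $a$-net of the unit sphere of $\mathbb C^K$ with at most $(3/a)^{2K}\le(3/a)^N$ points. At each point $z$,

$$\Pr\big(\|\Gamma_r^Hz\|^2\le4C_0a^2N\big)\le(4eC_0a^2)^N.$$

For small $a$, the union of these events has probability at most $e^{-3N}$. Outside it, the upper bound in (14) implies $\sigma_K(\Gamma_r)^2\ge C_0a^2N$.

Since $N\ge\max\{2,\log R\}$, the event $\mathcal G$ that (14) holds in every bin has probability at least $1-2e^{-4}$. Draw the $\Gamma_r$ conditionally on $\mathcal G$, independently of the signs, and set

$$S_r\equiv\sqrt\Lambda\,\big(A(f_r)^HA(f_r)\big)^{-1/2}\Gamma_r,\qquad\Lambda\equiv\lambda/c_0.$$

Every signal eigenvalue is then at least $\lambda$.

*Changing one sign.* Let $P'$ and $F'$ result from changing one sign. The stacked matrix above has no singular value below one, so $\|P_r-P_r'\|_F^2\le2\|F_r-F'_r\|_F^2$. By (13), $\|P-P'\|^2\le C\delta^2R$.

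Without the conditioning on $\mathcal G$, the snapshots would be independent Gaussian vectors with covariances $I+\Lambda P_r$. The Kullback–Leibler divergence between the two data laws would be

$$\frac{N\Lambda^2}{2(1+\Lambda)}\|P-P'\|^2\le Cc_1.$$

Conditioning moves each law by at most $2e^{-4}$ in total variation. By Pinsker's inequality, the actual laws are within $1/2$ in total variation when $c_1$ is small. Hence every estimator of a single sign has mean square error at least $1/4$.

*The Bayes error.* Given any estimator $\widehat P$, let $\widehat F_r$ be its lower left $(M-K)\times K$ block. Projecting $\widehat F$ onto the span of the $b_i$ gives estimators of all the signs. By the last inequality in (13),

$$\mathcal E\|\widehat F-F\|^2\ge cR\delta^2nK(M-K)\ge cRK\eta.$$

The lower left block of $P_r$ is $F_r(I+F_r^HF_r)^{-1}$, whose squared Frobenius distance from $F_r$ is at most $K\|F_r\|_2^6$. The entries of $F_r$ are independent, centered and sub-Gaussian with parameter $C\delta\sqrt n$. The norm bound for such matrices [20, Th. 4.4.5] gives $\mathcal E\|F_r\|_2^6\le C(\delta^2nM)^3=C\eta^3$. Therefore, for $c_1$ small enough,

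$$\mathcal E\operatorname{err}(\widehat P)\ge c\eta-C\eta^3\ge c\,\varepsilon(n).$$

*The class $\mathcal B(\tau,\rho)$.* Take $n\equiv\lfloor B\tau\rfloor+1\le R$ and the functions $e^{-j2\pi f(i/B-\tau/2)}$, $0\le i<n$. They have modulus one and are orthogonal on the bins, so (13) holds. Their delays lie in $[-\tau/2,\tau/2]$. With the scalar factor $n^{-1/2}$, the entries of $A(f)$ are bounded by one, and (14) gives $\sum_r\|S_r\|_F^2\le CnKRN\lambda\le\rho$. The prior is thus supported in the class, and $n\ge(1+B\tau)/2$.

*The class $\mathcal P(d)$.* For $d\le2$, take $n=1$ and the constant function. Otherwise, put $n\equiv\lfloor(d-1)/2\rfloor$, $m\equiv\lfloor R/n\rfloor$, $w\equiv m/4$, and

$$b_i(r)\equiv\frac{\sqrt n\,w^2}{w^2+(r-im)^2},\qquad0\le i<n.$$

Use the product of the denominators as the scalar factor. Then $A$ is a polynomial of degree $2n<d$.

The first two inequalities in (13) follow by direct summation. For the third, fix an integer $t\in[0,w]$ and consider the matrix $[b_i(i'm+t)/\sqrt n]_{i',i}$. Its diagonal entries are at least $1/2$. Its other entries are at most $1/(9(i-i')^2)$, so their row and column sums are below $0.4$. Its smallest singular value is therefore at least $0.1$. There are at least $w\ge R/(8n)$ values of $t$, and they use disjoint sets of bins. This proves (13). Since $n\ge d/4$, the lower bound follows. ∎
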